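\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cR{\mathcal{R}}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Number of Bits Needed to Accelerate\\ Distributed SGD for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear regression in a network of one server and $m$ agents. Each agent holds $n<d$ Gaussian data points in dimension $d$, and the unknown input covariance has condition number $\kappa$. An agent may send $wd$ bits in total, that is, one vector at $w$ bits per coordinate. If the covariance is known, a constant $w$ suffices for the centralized error $d/(mn)$. We show that if it is unknown, the optimal error is larger by a factor of about $1+\kappa4^{-w}$. The lower bound holds for every interactive protocol, with free broadcasts and unlimited computation. When $n=o(d)$, $m\le d/\kappa$, and $\kappa$ is at most $n$ and a small power of $d$, this gives two sharp thresholds. The accelerated sample complexity $d\sqrt\kappa$ takes $\frac14\log_2\kappa$ bits per coordinate, and the centralized error takes $\frac12\log_2\kappa$. Iterative pre-conditioning removes the penalty at constant $w$ once $O(d\ln\kappa)$ agents have spoken, and no method removes it with $o(d)$ agents. The main tool is a large-deviation inequality, with sharp exponent, for random sections of an arbitrary subset of the sphere.
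\end{abstract}

\section{INTRODUCTION}

We study the distributed linear least-squares problem when the agents' messages have finite precision. The system has a server and $m$ agents. Each agent holds $n$ {\em local} data points $(a,b)\in\R^d\times\R$, drawn independently from a common distribution. The server must estimate
\begin{align}
x^*=\arg\min_{x\in\R^d}\E\,(a^Tx-b)^2 .
\end{align}
The error of an estimate $x$ is its excess cost $\norm{x-x^*}_\Sigma^2=(x-x^*)^T\Sigma(x-x^*)$, where $\Sigma=\E\,aa^T$. The matrix $\Sigma$ is unknown and has condition number at most $\kappa$. Since $n<d$, no agent can pre-condition the problem by itself.

Chakrabarti, Gupta and Chopra~\cite{cgc} proposed the Iteratively Pre-conditioned Stochastic Gradient-descent (IPSG) method for this architecture. It learns a $d\times d$ pre-conditioner from one data point per iteration. In their experiments on ill-conditioned data it needs fewer iterations than stochastic gradient descent (SGD), AdaGrad, Adam and AMSGrad, but each of its messages contains a real $d\times d$ matrix. Momentum is the cheap alternative. With exact gradients it reduces the number of data points from $d\kappa$ to $d\sqrt\kappa$~\cite{jain}. This raises the question of what can be done about ill-conditioning when a message is a single {\em quantized} vector.

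Existing theory suggests that a constant number of bits per coordinate is enough. This is so for Lipschitz convex costs~\cite{qsgd,mayekar}. The standard lower bounds for distributed estimation~\cite{zdjw,bgmnw,how} also reduce to the centralized rate once each agent sends on the order of $d$ bits. Compression has been combined with momentum~\cite{adiana} and with pre-conditioning~\cite{ada}, in schemes that poll the same agents many times. The closest lower bound we know is due to Ghadiri et al.~\cite{ghadiri}, who prove that $\widetilde\Omega(md\log\kappa)$ bits are needed to solve linear systems. Their bound concerns worst-case data, limits the number of rounds, and charges for the server's messages. Under privacy constraints, the effect of ill-conditioning is characterized in~\cite{chen} up to factors polynomial in $d$.

Here we show that constant precision is not enough, even for independent Gaussian data, and we find the precision that is. Section~\ref{sec:algo} describes an algorithm, Section~\ref{sec:conv} states its guarantee and the matching lower bound, and Section~\ref{sec:comp} draws the consequences for existing methods. All proofs are in the appendix.

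\subsection{Summary of Our Contributions}

\begin{enumerate}[(i)]
\item We prove a lower bound for all protocols and match it with an algorithm. Theorem~\ref{thm:main} gives the formal statement and the range of the parameters.
\begin{theorem*}[{\it informal}]
Suppose that each agent sends $w$ bits per coordinate, that $n\ll d$ and $\kappa\le n$, and that there are too few agents to learn $\Sigma$. Then, after a transient of about $d\sqrt\kappa$ data points, the smallest achievable error is
\[
\frac{d}{mn}\left(1+\kappa\,4^{-(1+o(1))w}\right),
\]
up to constant factors and truncation at $1$.
\end{theorem*}
The lower bound is our main contribution. The algorithm is assembled from known components.

\item We prove that a random subspace is extremely unlikely to nearly miss a given subset of the sphere (Lemma~\ref{lem:sections}). Klartag and Regev~\cite{kr} bound the probability that a section deviates from its mean by a constant factor. In dimension $k$, that probability can be as large as $e^{-O(k)}$, which is too large to handle messages of many bits per coordinate. Our bound reaches probabilities $e^{-\Omega(k\ln k)}$, and its exponent is sharp.
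\end{enumerate}

\section{QUANTIZED SGD WITH ITERATIVE PRE-CONDITIONING}
\label{sec:algo}

The algorithm has an optional first stage that builds a pre-conditioner $K=WW^T$ from single data points, as IPSG does. Its multiplicative update is the one used in private estimation~\cite{klsu,coinpress}. The second stage is Nesterov's method with mini-batches and tail averaging, in the spirit of~\cite{jain}. No agent speaks more than once.

We use dithered quantization~\cite{ziv} and take $w\ge5$. For a mesh $\Delta>0$, the agent and the server share a fresh vector $U$ that is uniform in $[-\frac12,\frac12]^d$. To transmit $g\in\R^d$, the agent sends the integer vector $q$ nearest to $g/\Delta+U$, and the server decodes $\Delta(q-U)$. Given $g$ and $\Delta$, the decoding error is uniform in $[-\frac\Delta2,\frac\Delta2]^d$.

If $\norm g\le2^{w-3}\sqrt d\,\Delta$, then $\norm q\le(2^{w-3}+1)\sqrt d$. By comparing volumes, the number of such $q$ is at most
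\begin{align}
\left(\sqrt{2\pi e}\,\left(2^{w-3}+\tfrac32\right)\right)^d\le(0.72\cdot2^w)^d. \label{eqn:count}
\end{align}

\subsection{Steps in Each Iteration $t$}

Let $C_0$ be a large absolute constant. A {\em pre-conditioning iteration} uses $m_0=\lceil C_0d\rceil$ new agents.
\begin{itemize}
\item {\em Step 1:} The server broadcasts $W$. Each of these agents transmits $W^Ta$ with mesh $\Delta=1$, where $a$ is its first input vector.
\item {\em Step 2:} The server computes the average $\widehat S$ of the outer products of the decoded vectors. If $\widehat S$ is invertible, it replaces $W$ by $W(\frac43\widehat S)^{-1/2}$.
\end{itemize}
A {\em gradient iteration} has a parameter $\kappa'$ and uses $m_1=\lceil C_0\frac dn(1+4^{-w}\sqrt{\kappa'})\rceil$ new agents.
\begin{itemize}
\item {\em Step 3:} The server broadcasts $W$ and $y(t)=x(t)+\beta\,(x(t)-x(t-1))$, where $\beta=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}$.
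\item {\em Step 4:} Each of these agents computes $g=\frac1n\sum W^Ta\,(a^Ty(t)-b)$ over its data points. Let $s$ be the least power of two that is at least $\max\{1,\norm g\}$. The agent sends $s$, and transmits $g$ with mesh $\Delta=2^{3-w}s/\sqrt d$.
\item {\em Step 5:} The server averages the decoded vectors to get $\widehat g(t)$, and sets $x(t+1)=y(t)-W\widehat g(t)$.
\end{itemize}
An agent reports an {\em overflow}, which is decoded as zero, if $\norm{W^Ta}>4\sqrt d$ in Step~1 or $s>2^d$ in Step~4. By~\eqref{eqn:count}, every message fits in $wd$ bits when $d$ is large.

\begin{algorithm}
\caption{{\em Quantized accelerated SGD with $J$ pre-conditioning iterations.}}\label{algo}
\begin{algorithmic}[1]
\State Set $W=I$ and $x(-1)=x(0)=0$. Set $\kappa'=\kappa$ if $J=0$, and $\kappa'=3$ otherwise.
\State Run Steps 1--2 a total of $J$ times.
\State Let $T=\lfloor(m-Jm_0)/(2m_1)\rfloor$. Run Steps 3--5 for $t=0,\ldots,2T-1$.
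\State Output $\frac1T\sum_{t=T+1}^{2T}x(t)$, or $0$ if $T=0$.
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS AND OPTIMALITY}
\label{sec:conv}

\subsection{Notation and Assumptions}

\begin{assumption}\label{asp:data}
The $mn$ data points are independent copies of a centered, jointly Gaussian pair $(a,b)$ with $\E b^2\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. The number $\kappa$ is known, but the distribution is not.
\end{assumption}

\begin{assumption}\label{asp:size}
We have $4\ln d\le n\le d/2$ and $m\le d^2$, and $d$ exceeds an absolute constant.
\end{assumption}

\begin{itemize}
\item In a {\em $w$-bit protocol}, the server and the agents share randomness. At each step the server selects an agent and receives one bit from it. The selection may depend on the shared randomness and on all earlier bits. The bit may depend on these and on that agent's data. Each agent sends at most $wd$ bits in total. Broadcasts, rounds and computation are unrestricted, and all maps are Borel.
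\item The {\em risk} of a protocol with output $\widehat x$ is the supremum of $\E\min\{1,\norm{\widehat x-x^*}_\Sigma^2\}$ over the distributions in Assumption~\ref{asp:data}. We truncate at $1$ because the estimate $0$ has error at most $1$.
\item $\cR$ is the infimum of the risk over all $w$-bit protocols.
\item $c$ and $C$ are positive absolute constants, while $c_\delta$ and $C_\delta$ depend only on $\delta$. Their values may change from line to line.
\end{itemize}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:data} and~\ref{asp:size}, the following statements hold.
\begin{enumerate}[(i)]
\item Let $\delta\in(0,1]$, let $d$ be large enough in terms of $\delta$, and define
\begin{align}
\Gamma=4^{(1+\delta)\,wd/(d-n)}. \label{eqn:gamma}
\end{align}
If $\Gamma\le d^{1/25}$ and $m\le d/\Gamma$, then
\begin{align}
\cR\ge c_\delta\min\left\{1,\ \frac{d}{mn}\left(1+\frac{\min\{\kappa,n\}}{\Gamma}\right)\right\}. \label{eqn:lower}
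\end{align}
\item If $w\ge5$, then Algorithm~\ref{algo} with $J=0$ has risk at most
\begin{align}
C\,\frac{d}{mn}\left(1+\frac{\kappa}{4^w}\right)+C\exp\left(-\frac{c\,mn}{d\sqrt\kappa}\right). \label{eqn:upper}
\end{align}
\item If $w\ge5$ and $m\ge Cd\ln(e\kappa)$, then Algorithm~\ref{algo} with $J=\lceil\ln(e\kappa)\rceil$ has risk at most $Cd/(mn)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $d,\kappa\to\infty$ with $n=o(d)$ and $\kappa\le\min\{n,d^{1/25}\}$, and fix $\epsilon\in(0,\frac14)$.
\begin{enumerate}[(a)]
\item {\em (Acceleration.)} Fix a target risk that is small enough in terms of $\epsilon$. If $w\ge\frac14\log_2\kappa$, then $mn=O(d\sqrt\kappa)$ data points suffice to reach it. If $w\le(\frac14-\epsilon)\log_2\kappa$, then every protocol needs $mn\ge d\kappa^{1/2+\epsilon}$.
\item {\em (Centralized error.)} Suppose that $mn\ge d\sqrt\kappa\,\ln^2\kappa$ and $m\le d/\kappa$. If $w\ge\frac12\log_2\kappa$, then $\cR=O(\frac d{mn})$. If $w\le(\frac12-\epsilon)\log_2\kappa$, then $\frac{mn}d\cR\ge c_\epsilon\kappa^\epsilon\to\infty$.
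\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{prf:main}. They have the following implications.
\begin{itemize}
\item The penalty comes from not knowing $\Sigma$. If $\Sigma$ is known, the agents can whiten their data, and Part~(ii) with $\kappa=1$ gives the centralized rate at $w=5$.
\item Each additional bit per coordinate divides the penalty by four. For $n=o(d)$, no coding scheme and no amount of interaction improves this exponent.
\item The sharp constant is proved only for $\Gamma\le d^{1/25}$, but the logarithmic order holds more widely. Let $m\le d^{0.9}$ and $mn\ge d\sqrt\kappa$, so that $\min\{\kappa,n\}\ge\sqrt\kappa$. Then Part~(i) shows that the centralized rate requires $w=\Omega(\ln\kappa)$ as $\kappa\to\infty$.
\end{itemize}

The proof of Part~(i) runs as follows. In the hard instance the data lie close to an unknown subspace, and regression requires locating one vector of that subspace accurately. We compare the true experiment with one in which the data of all agents are confined to a common random hyperplane of the subspace. In the second experiment the vector cannot be located, because one direction is never sampled. Lemma~\ref{lem:sections} shows that the confinement lowers the log-likelihood of an agent's bits by only $O(\Gamma)$. With at most $d/\Gamma$ agents the total change is $O(d)$, which can reduce the error by no more than a constant factor.

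\section{COMPARISONS WITH EXISTING ALGORITHMS}
\label{sec:comp}

Part~(i) puts no restriction on the server's update or on the quantizer. It therefore covers SGD, momentum, AdaGrad, Adam, AMSGrad and IPSG whenever each agent contributes $wd$ bits in total. Table~\ref{tab} lists the number of agents needed for a small fixed risk. Every entry follows from Theorem~\ref{thm:main}; we report no experiments.

\begin{table}[h]
\caption{\it Number of agents needed for a small fixed risk, up to constant factors.}\label{tab}
\centering
\begin{tabular}{|l|l||l|l|}
\hline
Bits per coordinate & Conditioning & Necessary & Sufficient (Algorithm~\ref{algo})\\
\hline\hline
constant $w\ge5$ & $\kappa\le n$ & $d\kappa/n$ & $d\kappa/n$\\
\hline
$5\le w\le\frac14\log_2\kappa$ & as in Corollary~\ref{cor} & $d\kappa\,4^{-(1+\epsilon)w}/n$ & $d\kappa\,4^{-w}/n$\\
\hline
constant $w\ge5$ & $n\le\kappa\le d^{O(1)}$ & $d$ & $d\ln\kappa$, with $J>0$\\
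\hline
\end{tabular}
\end{table}

At constant precision and for $\kappa\le n$, no method improves on the linear dependence on $\kappa$ of plain SGD. For $\kappa\ge n$, iterative pre-conditioning is optimal among all protocols up to a factor $\ln\kappa$. In this setting, then, learning a full pre-conditioner as advocated in~\cite{cgc} is essentially the cheapest way to escape the linear dependence.

\section{SUMMARY}

We have determined how message precision limits distributed linear regression with an unknown ill-conditioned covariance. The error is inflated by about $1+\kappa4^{-w}$, and this places the thresholds for acceleration and for the centralized error at $\frac14\log_2\kappa$ and $\frac12\log_2\kappa$ bits per coordinate.

Our results leave several cases open. They do not settle the range $d/\Gamma<m<Cd\ln(e\kappa)$. For $n$ proportional to $d$, the exponents in~\eqref{eqn:lower} and~\eqref{eqn:upper} differ by the factor $d/(d-n)$. We do not prove that the transient term in~\eqref{eqn:upper} is necessary. Finally, our hard instances have noisy outputs, so noiseless systems are not covered.

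\appendix
\section{PROOFS}

\subsection{Preliminary Results}

Let $\sigma$ be the uniform probability measure on $S^{k-1}$. For a subspace $E$, let $\sigma_E$ be the uniform probability measure on $E\cap S^{k-1}$, and write $\sigma_y=\sigma_{y^\perp}$. We use the following standard facts.

\medskip
\textbf{(a)} Let $f_\ell$ be the degree-$\ell$ component of a bounded function $f$, either in Hermite polynomials on Gaussian space or in spherical harmonics on $S^{k-1}$. For $q\ge2$,
\begin{align}
\norm{f_\ell}_2\le(q-1)^{\ell/2}\norm f_{q/(q-1)}. \label{eqn:hyper}
\end{align}
This is dual to the hypercontractive bound $\norm{f_\ell}_q\le(q-1)^{\ell/2}\norm{f_\ell}_2$~\cite{janson}. The spherical case follows from the Gaussian one in polar coordinates, since a homogeneous harmonic polynomial of degree $\ell$ has pure Hermite degree $\ell$.

\medskip
\textbf{(b)} The Radon transform, which maps $f$ to $y\mapsto\int f\,d\sigma_y$, multiplies $f_\ell$ by a number $\mu_\ell$. We have $\mu_\ell=0$ for odd $\ell$, and $|\mu_\ell|=\prod_{j=1}^{\ell/2}\frac{2j-1}{k+2j-3}$ for even $\ell$ (see~\cite{kr}). Thus $|\mu_\ell|$ decreases along even $\ell$, and $|\mu_\ell|\le(\ell/k)^{\ell/2}$.

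\medskip
\textbf{(c)} The orthonormal Hermite polynomials satisfy $|h_\ell(z)|\le(1+|z|)^\ell$ by their recurrence, and $|h_\ell(z)|\le2e^{z^2/4}$ by Cram\'er's inequality~\cite{as}.

\medskip
\textbf{(d)} If $P$ is the orthogonal projection onto a subspace of codimension $j<k$, then $\sigma\{y:\norm{Py}<\rho\}\le\rho^{k-j}(ek)^{j/2}$ for $\rho\le1$~\cite[Lemma 2.2]{dg}. Also, $\P(\chi_j^2\ge4j)\le e^{-0.8j}$ and $\P(\chi_j^2\le\zeta j)\le(e\zeta)^{j/2}$.

\medskip
\textbf{(e)} Even if the server sees all the data and $\Sigma=I$, Assouad's lemma~\cite{tsybakov} gives
\begin{align}
\cR\ge c\min\{1,d/(mn)\}. \label{eqn:classical}
\end{align}

\subsection{Random Sections of the Sphere}

\begin{lemma}\label{lem:sections}
Let $\delta\in(0,\frac12]$, let $k$ be large enough in terms of $\delta$, and let $E\subset\R^k$ be a uniformly random subspace of codimension $n\le3k/4$. Let $\cB\subset S^{k-1}$ be a Borel set with $\sigma(\cB)\ge e^{-r}$, where $r\ge1$. Then, for $0<\Lambda\le(k-n)^{1/20}$,
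\begin{align}
\P\left(\sigma_E(\cB)<e^{-\Lambda}\right)\le\left(\frac{C_\delta\,r}{\Lambda}\right)^{(1-\delta)(k-n)/2}. \label{eqn:sections}
\end{align}
\end{lemma}

The exponent $(k-n)/2$ cannot be increased. To see this, let $\cB$ be a pair of caps around $\pm e_1$, and consider the subspaces $E$ onto which $e_1$ has a projection of squared length of order $r/\Lambda$.

\subsection{Proof of Lemma~\ref{lem:sections}}

As in~\cite{kr}, we cut by one hyperplane at a time. Step~I is the harmonic argument of~\cite{kr}, with the leading constant made explicit. Step~II treats cuts that shrink $\cB$ by a large factor, where that expansion is no longer useful. Throughout, $H=k^{1/20}$ and $k$ is large.

\medskip
{\bf Step I: small drops.} Let $\sigma(\cA)=e^{-\alpha}$ and $\sigma(\cB)=e^{-r}$, with $\alpha,r\ge1$ and $\alpha r\le c_0k$ for a small absolute constant $c_0$. We show that
\begin{align}
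\frac1{\sigma(\cA)}\int_\cA\frac{\sigma_y(\cB)}{\sigma(\cB)}\,d\sigma(y)\ \ge\ 1-\frac{2(\alpha+\sqrt\alpha)(r+\sqrt r)}{k-3}-C\left(\frac{\alpha r}k\right)^2. \label{eqn:small}
\end{align}
Let $f=e^\alpha1_\cA$ and $g=e^r1_\cB$. By (b), the left side equals $1+\sum_{\ell\ge2}\mu_\ell\ip{f_\ell}{g_\ell}$.

Up to scaling, a harmonic of degree two has the form $Q(y)=k\,y^TMy$, with $M$ symmetric, traceless and of Frobenius norm $1$. It satisfies $\norm Q_2^2=2k/(k+2)$. Let $\xi\sim N(0,I_k)$ and $0<\lambda<\frac12$. Conditioning on the direction of $\xi$ and using Jensen's inequality,
\[
\int e^{\lambda Q}d\sigma\le\E e^{\lambda\xi^TM\xi}\le e^{\lambda^2/(1-2\lambda)}.
\]
Since $f\le e^\alpha$, Jensen's inequality also gives
\[
\ip fQ\le\inf_\lambda\left(\frac\alpha\lambda+\frac\lambda{1-2\lambda}\right)=2(\alpha+\sqrt\alpha).
\]
Hence $\norm{f_2}_2^2\le2(\alpha+\sqrt\alpha)^2(k+2)/k$, and likewise for $g$. As $|\mu_2|=1/(k-1)$, this gives the second term in~\eqref{eqn:small}.

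For higher degrees,~\eqref{eqn:hyper} with $q=2+\alpha/\ell$ gives $\norm{f_\ell}_2\le e^\ell(1+\alpha/\ell)^{\ell/2}$, and likewise for $g$. Therefore
\[
|\mu_\ell\ip{f_\ell}{g_\ell}|\le x_\ell^{\ell/2},\qquad x_\ell=e^4(\ell+3\alpha r)/k.
\]
For $4\le\ell\le k/1000$ we have $x_\ell\le\frac14$, so these terms sum to at most $\sum_\ell2^{4-\ell}x_\ell^2\le C(\alpha r/k)^2$. The remaining terms sum to at most $e^{-ck}\norm f_2\norm g_2\le e^{-ck+c_0k}\le k^{-2}$. This proves~\eqref{eqn:small}.

\medskip
{\bf Step II: large drops.} Let $1\le r\le\Lambda\le H$ and $\sigma(\cB)\ge e^{-r}$. We show that
\begin{align}
\cA=\left\{y:\sigma_y(\cB)<\left(1-\tfrac1H\right)e^{-\Lambda}\right\}\quad\text{satisfies}\quad\sigma(\cA)\le e^{H^{14}}\left(\frac r\Lambda\right)^{k/2}. \label{eqn:large}
\end{align}
Put $\rho^2=r/\Lambda\ge1/H$, and suppose that $\sigma(\cA)>e^{H^{14}}\rho^k$. We construct a probability measure $\nu$ on $\cA$ with $\int\sigma_y(\cB)\,d\nu\ge(1-\frac1H)e^{-\Lambda}$, which is a contradiction.

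\smallskip
{\em Construction of $\nu$.} We maintain a set $\cA'\subset\cA$ and a subspace $V$, starting from $\cA'=\cA$ and $V=\{0\}$. Let $P$ be the projection onto $V^\perp$. Call a pair $(y,y')$ {\em bad} if $|\ip{Py}{Py'}|>H^{-6}$.

Suppose that more than a fraction $e^{-10H}$ of the pairs in $\cA'\times\cA'$ are bad. Then some $y'$ is bad with more than a fraction $e^{-10H}$ of the points $y\in\cA'$. Keep only these points in $\cA'$, and enlarge $V$ by $y'$. This lowers $\norm{Py}^2$ by at least $H^{-12}$ for every surviving $y$. So the procedure stops after at most $H^{12}$ repetitions, with
\[
\dim V\le H^{12},\qquad\sigma(\cA')\ge e^{H^{14}-10H^{13}}\rho^k.
\]
By (d), $\sigma\{\norm{Py}<\rho\}\le e^{H^{13}}\rho^k$. Remove these points from $\cA'$, and let $\nu$ be uniform on the rest. Then $d\nu/d\sigma\le\rho^{-k}\le H^{k/2}$, and the bad pairs have $\nu\otimes\nu$-measure at most $4e^{-10H}$.

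Write $s_y=\norm{Py}\ge\rho$, $\widehat y=Py/s_y$ and $t=\ip{\widehat y}{\widehat y'}$. Pairs that are not bad have $|t|\le H^{-5}$. For fixed $y'$ and $y\sim\sigma$, the density of $t$ is at most $\sqrt k\,(1-t^2)^{k/4}$, so $\int(1-|t|)^{-k/8}d\sigma\le2^k$. Consequently
\[
\E_{\nu\otimes\nu}(1-|t|)^{-2}\le\left(H^{k/2}2^k\right)^{16/k}=2^{16}H^8.
\]
By the Cauchy--Schwarz inequality,
\begin{align}
\sum_{\ell\ge0}\E_{\nu\otimes\nu}\left[1_{\rm bad}|t|^\ell\right]=\E_{\nu\otimes\nu}\frac{1_{\rm bad}}{1-|t|}\le2^9H^4e^{-5H}. \label{eqn:energy}
\end{align}

\smallskip
{\em Gaussian representation.} Let $F(v)=1_\cB(v/\norm v)$. Write $v\sim N(0,I_k)$ as $v=u+v'$ with $u\in V$ and $v'\in V^\perp$. Define
\[
z_y=-\ip uy/s_y,\qquad\omega_y=e^{-z_y^2/2}/s_y\le\sqrt H,\qquad\overline F(u)=\E_{v'}F(u+v').
\]
Conditioning on $\ip vy=0$ multiplies the density of $u$ by $\omega_y$. Given $u$, it gives $v'$ the law $N_y=N(z_y\widehat y,\,I-\widehat y\widehat y^T)$ on $V^\perp$. Hence
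\[
\sigma_y(\cB)=\E_u\left[\omega_y\int F(u+v')\,dN_y(v')\right].
\]
Let $\widetilde\omega_y=\omega_y1\{z_y^2\le4H\}$. Since $F\ge0$,
\begin{align}
\int\sigma_y(\cB)\,d\nu\ge\E_u\int F(u+v')\,dM_u(v'),\qquad M_u=\int\widetilde\omega_yN_y\,d\nu(y). \label{eqn:mixture}
\end{align}

\smallskip
{\em The mixture $M_u$ is nearly Gaussian.} Fix $u$. The degree-$\ell$ Hermite component of $M_u$ is
\[
G_\ell(v')=\int\widetilde\omega_y\,h_\ell(z_y)\,h_\ell(\ip{v'}{\widehat y})\,d\nu(y),\qquad
\norm{G_\ell}_2^2=\E_{\nu\otimes\nu}\left[\widetilde\omega_y\widetilde\omega_{y'}h_\ell(z_y)h_\ell(z_{y'})\,t^\ell\right].
\]
In particular $G_0=\int\widetilde\omega_y\,d\nu\le\sqrt H$. On pairs that are not bad, we use the first bound in (c) and $(1+2\sqrt H)^2\le5H$. On bad pairs, we use $\widetilde\omega_y|h_\ell(z_y)|\le2\sqrt H$ and~\eqref{eqn:energy}. This gives numbers $b_\ell\ge0$ with
\begin{align}
\norm{G_\ell}_2\le G_0\,(5H^{-4})^{\ell/2}+b_\ell,\qquad\sum_\ell b_\ell^2\le e^{-4H}. \label{eqn:G}
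\end{align}
Thus $\sum_\ell G_\ell$ converges in $L^2$. It is the density of $M_u$ with respect to the Gaussian measure, because the two measures have the same moments and have finite exponential moments.

Let $F_\ell$ be the Hermite components of $F(u+\cdot)$. By~\eqref{eqn:hyper} with $q=2H$,
\[
\norm{F_\ell}_2\le(2H)^{\ell/2}\,\overline F^{\,1-1/(2H)}\le e\,(2H)^{\ell/2}\left(\overline F+e^{-2H}\right).
\]
We also have $\sum_\ell\norm{F_\ell}_2^2\le1$. Combining these two bounds with~\eqref{eqn:G},
\[
\sum_{\ell\ge1}|\ip{F_\ell}{G_\ell}|\le eG_0\left(\overline F+e^{-2H}\right)\sum_{\ell\ge1}(10H^{-3})^{\ell/2}+e^{-2H}\le\frac{G_0\overline F}{2H}+2e^{-2H}.
\]
Moreover $G_0\ge\int\omega_y\,d\nu-\sqrt He^{-2H}$. Substituting in~\eqref{eqn:mixture},
\begin{align}
\int\sigma_y(\cB)\,d\nu\ge\left(1-\frac1{2H}\right)\int\E_u\left[\omega_y\overline F(u)\right]d\nu(y)-3\sqrt He^{-2H}. \label{eqn:reduced}
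\end{align}

\smallskip
{\em A one-dimensional bound.} The quantity $\E_u[\omega_y\overline F(u)]$ is the mean of $F$ under a centered Gaussian law with variance $s_y^2$ in one direction and $1$ in the orthogonal directions. The density of that law relative to $N(0,I_k)$ decreases in the absolute value of that coordinate. Since $\E F(v)\ge e^{-r}$, the Neyman--Pearson lemma gives
\[
\E_u\left[\omega_y\overline F(u)\right]\ge\P(\chi_1^2\ge x/s_y^2),\qquad\text{where }\P(\chi_1^2\ge x)=e^{-r}.
\]
The function $x\mapsto\ln\P(\chi_1^2\ge x)$ vanishes at $0$, and it is convex because the $\chi_1^2$ density is log-convex. So the right side is at least $e^{-r/s_y^2}\ge e^{-\Lambda}$. As $\Lambda\le H$,~\eqref{eqn:reduced} is at least $(1-\frac1H)e^{-\Lambda}$. This contradiction proves~\eqref{eqn:large}.

\medskip
{\bf Step III: a moment bound for one cut.} Choose $r_0$ large and $\theta>0$ small, both in terms of $\delta$. Let $r_0\le r\le H$ and $\sigma(\cB)\ge e^{-r}$. For $y\sim\sigma$, define
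\[
r'=\min\left\{H,\ \max\{r,\,-\ln\sigma_y(\cB)\}\right\}.
\]
We claim that for all $u>0$,
\begin{align}
\P(r'>re^u)\le e^{r_0-\alpha},\qquad\text{where }\alpha=\left(1-\tfrac\delta2\right)ku/2. \label{eqn:tail}
\end{align}
We may assume that $\alpha>r_0$ and $re^u<H$. By shrinking $\cB$, we may also assume that $\sigma(\cB)=e^{-r}$.

Suppose first that $ur\le\theta$. If~\eqref{eqn:tail} fails, there is a set $\cA$ of measure exactly $e^{-\alpha}$ on which $\sigma_y(\cB)/\sigma(\cB)<e^{-ur}$. But by~\eqref{eqn:small}, the average of this ratio over $\cA$ is at least
\[
1-\left[\left(1+r_0^{-1/2}\right)^2\frac k{k-3}\left(1-\frac\delta2\right)+C\theta\right]ur\ \ge\ 1-\left(1-\frac\delta4\right)ur\ \ge\ e^{-ur}.
\]
This is a contradiction.

Suppose next that $ur>\theta$. Put $\Lambda=re^u-2/H\in[r,H]$. The event $r'>re^u$ is contained in the set $\cA$ of~\eqref{eqn:large}. Furthermore,
\[
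\ln(\Lambda/r)\ge u-\frac4{Hr}\ge u\left(1-\frac4{\theta H}\right),\qquad ku\ge\theta H^{19}.
\]
For large $k$, the bound in~\eqref{eqn:large} is therefore at most $e^{-\alpha}$. This proves~\eqref{eqn:tail}. Integrating the tail gives
\begin{align}
\E\,(r'/r)^{(1-\delta)k/2}\le C_1:=1+2e^{r_0}/\delta. \label{eqn:moment}
\end{align}

\medskip
{\bf Step IV: $n$ cuts.} Let $\R^k=E_0\supset E_1\supset\cdots\supset E_n=E$, where $E_j$ is a uniformly random hyperplane of $E_{j-1}$. Put $H_0=(k-n)^{1/20}$ and $s=(1-\delta)(k-n)/2$. We may assume that $r_0r<\Lambda$, since otherwise~\eqref{eqn:sections} is trivial for $C_\delta\ge r_0$. Define
\[
X_0=r_0r,\qquad X_j=\min\left\{H_0,\ \max\{X_{j-1},\,-\ln\sigma_{E_j}(\cB)\}\right\}.
\]
If $X_{j-1}=H_0$, then $X_j=X_{j-1}$. Otherwise $\sigma_{E_{j-1}}(\cB)\ge e^{-X_{j-1}}$, and~\eqref{eqn:moment} applies inside $E_{j-1}$. Lowering the cap to $H_0$ and the exponent to $s$ only decreases its left side. Hence $\E(X_n/X_0)^s\le C_1^n\le C_1^{12s}$. Finally, $\sigma_E(\cB)<e^{-\Lambda}$ implies $X_n\ge\Lambda$, so Markov's inequality gives~\eqref{eqn:sections} with $C_\delta=r_0C_1^{12}$. \qed

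\subsection{Estimating One Column of a Linear Map}

Fix $\delta\in(0,1]$, and put $p=\lfloor\delta d/6\rfloor$ and $k=d+1-p$. Let $\gamma>0$, and let $\Theta=[\vartheta,\Theta']\in\R^{p\times k}$ have first column $\vartheta$. A {\em $\Theta$-record} is a pair
\begin{align}
(y,\ \Theta y+\gamma\xi),\qquad y\sim N(0,I_k),\quad\xi\sim N(0,I_p)\ \text{ independent}. \label{eqn:record}
\end{align}
Let $\mathcal P_\tau$ be the prior under which the entries of $\Theta$ are independent centered Gaussians, with variance $\tau^2$ in $\vartheta$ and $1/k$ in $\Theta'$.

\begin{lemma}\label{lem:column}
Let $d$ be large in terms of $\delta$, let $4\ln d\le n\le d/2$, and suppose that $\Gamma$ in~\eqref{eqn:gamma} is at most $d^{1/25}$. Let $\Theta\sim\mathcal P_\tau$ with $0<\tau^2\le1/(kn)$. Suppose that each of $M\le d/\Gamma$ agents holds $n$ independent $\Theta$-records and sends at most $wd$ bits. Then, for every $\gamma>0$, every protocol with output $\widehat\vartheta$ satisfies
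\[
\E\norm{\widehat\vartheta-\vartheta}^2\ge c_\delta\,p\tau^2.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:column}}

By fixing the shared randomness, we may assume that the protocol is deterministic. In Steps I--III, $\Theta$ is fixed.

\medskip
{\bf Step I: typical transcripts.} The inputs that produce a given transcript $\pi$ form a product set, with one factor for each agent. Let $Y\in\R^{n\times k}$ have an agent's vectors $y$ as its rows. Let $q_i(Y)$ be the probability, over the vectors $\xi$, that the records lie in the $i$-th factor, and let $P_i=\E q_i(Y)$. Then $\pi$ has probability $P_\Theta(\pi)=\prod_iP_i$. Given $\pi$, the matrix $Y$ of agent $i$ has density $q_i/P_i$ relative to the standard Gaussian law. We call this law its posterior.

When the data of the other agents are fixed, at most $2^{wd}$ transcripts can occur, and each occurs with its probability $P_i$. So $\E[1/P_i]\le2^{wd}$ over the random transcript. Call $\pi$ {\em typical} if, for every $i$,
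\begin{align}
P_i\ge2^{-wd}d^{-2}\quad\text{and the $i$-th posterior gives }\{\norm{Ye_1}^2\le4n\}\text{ mass at least }\tfrac12. \label{eqn:typical}
\end{align}
By Markov's inequality and (d), $\pi$ fails to be typical with probability at most $M(d^{-2}+2e^{-0.8n})\le3/d$.

\medskip
{\bf Step II: a reference experiment.} Let $D=\mathrm{diag}(\sqrt{k/n},1,\ldots,1)$. Draw a standard Gaussian matrix $Y$, and then a uniform unit vector $v$ in $E=\ker(YD)$. The law of $E$ is equivalent to the uniform law. Hence $v$ has a density $R_0$ with respect to $\sigma$, and $R_0>0$ almost everywhere. Let $\mu_v$ be the conditional law of $Y$ given $v$. It is supported on $\{YDv=0\}$.

In the reference experiment, the agents draw their matrices $Y$ independently from the same $\mu_v$. They form their records by~\eqref{eqn:record} and run the protocol. The resulting law $P_\Theta^v$ of the transcript depends on $\Theta$ only through its restriction to $(Dv)^\perp$. By the product structure,
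\begin{align}
\frac{P_\Theta^v(\pi)}{P_\Theta(\pi)}=\prod_{i=1}^M\frac{R_i(v)}{R_0(v)},\qquad R_i(v):=\frac{R_0(v)}{P_i}\int q_i\,d\mu_v. \label{eqn:ratio}
\end{align}
By Bayes' rule, $R_i$ is the density of $v$ when $Y$ is drawn from the $i$-th posterior. That is, $\int_\cB R_i\,d\sigma$ is the posterior mean of $\sigma_E(\cB)$.

\medskip
{\bf Step III: the likelihood ratio.} Let $\pi$ be typical. Before conditioning on $\pi$, the density of $YD$ relative to the standard Gaussian law is at most $\exp(\frac k{2n}\norm{Ye_1}^2)$. On the event in~\eqref{eqn:typical}, this is at most $e^{2k}$. So, restricted to that event, the posterior law of $E$ is at most $2^{wd}d^2e^{2k}$ times the uniform law.

We apply Lemma~\ref{lem:sections} with $\delta/6$ in place of $\delta$. Since $k-n\ge(1-\delta/3)(d-n)$, its exponent satisfies
\[
s=\left(1-\frac\delta6\right)\frac{k-n}2\ \ge\ \frac{d-n}{2(1+\delta)}\ \ge\ \frac d8.
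\]
In particular $\Gamma^s\ge2^{wd}$. Let $L=e^{20}C_{\delta/6}\Gamma$, where $C_{\delta/6}\ge1$ is the constant in~\eqref{eqn:sections}. Then
\[
2^{wd}d^2e^{2k}\,(C_{\delta/6}/L)^s\le\tfrac14.
\]
Let $1\le r\le2\ln d$. Since $\Gamma\le d^{1/25}$, we have $Lr\le(k-n)^{1/20}$. If $\sigma(\cB)\ge e^{-r}$, then Lemma~\ref{lem:sections} with $\Lambda=Lr$ shows that $\sigma_E(\cB)\ge e^{-Lr}$ with posterior probability at least $\frac12-\frac14$. Hence $\int_\cB R_i\,d\sigma\ge\frac14e^{-Lr}$. This inequality fails for $\cB=\{R_i<\frac14e^{-Lr}\}$, and so
\begin{align}
\sigma\left\{v:R_i(v)<\tfrac14e^{-Lr}\right\}<e^{-r},\qquad1\le r\le2\ln d. \label{eqn:Rtail}
\end{align}

Now draw $v\sim\sigma$ independently of the true experiment, and put $Z_i=\max\{0,-\ln(4R_i(v))\}/L$. By~\eqref{eqn:Rtail}, $\P(Z_i>2\ln d)\le d^{-2}$ and $\E\min\{Z_i,2\ln d\}\le2$. Therefore $\sum_iZ_i\le100M$, except with probability $\frac1d+\frac1{50}$. Also $R_0(v)\le50$, except with probability $\frac1{50}$. We substitute in~\eqref{eqn:ratio} and use $M\Gamma\le d$. With probability at least $0.9$ over $\pi\sim P_\Theta$ and $v\sim\sigma$, we obtain
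\begin{align}
P_\Theta(\pi)\le200^Me^{100ML}\,P_\Theta^v(\pi)\le e^{C_2p}\,P_\Theta^v(\pi), \label{eqn:change}
\end{align}
where $C_2$ depends only on $\delta$.

\medskip
{\bf Step IV: the column is hidden.} Let $\Theta\sim\mathcal P_\tau$ and $v\sim\sigma$ be independent. With probability at least $0.9$ we have $kv_1^2\ge\frac1{100}$. Condition on such a $v$ and on the restriction of $\Theta$ to $(Dv)^\perp$. Each row of $\Theta$ is then known up to an independent Gaussian multiple of $(Dv)^T$. So $\vartheta$ is conditionally Gaussian with covariance $\tau_v^2I_p$, where
\[
\tau_v^2=\frac{(k/n)v_1^2}{(k/n)v_1^2/\tau^2+k(1-v_1^2)}\ \ge\ \frac{\tau^2}{1+n\tau^2/v_1^2}\ \ge\ \frac{\tau^2}{101}.
\]
In the reference experiment, the transcript is conditionally independent of $\vartheta$. Let $\mathcal S$ be the event $\norm{\widehat\vartheta-\vartheta}^2\le\zeta p\tau^2/101$. By Anderson's inequality and (d), its conditional probability in the reference experiment is at most $(e\zeta)^{p/2}$.

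Take $\zeta=e^{-2C_2-2}$. By~\eqref{eqn:change}, in the true experiment
\[
\P(\mathcal S)\le0.1+0.1+e^{C_2p}(e\zeta)^{p/2}=0.2+e^{-p/2}\le\tfrac12.
\]
Hence $\E\norm{\widehat\vartheta-\vartheta}^2\ge\zeta p\tau^2/202$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{prf:main}

\subsubsection{Proof of Part (i) of Theorem~\ref{thm:main}}

By~\eqref{eqn:classical}, we may assume that $\kappa\ge1024$, and it suffices to prove~\eqref{eqn:lower} without the summand $1$ in the parentheses. Fix a protocol with risk $R$, and put $\gamma^2=256/\kappa\le\frac14$.

\medskip
{\bf Step I: regression estimates a column.} Write a $\Theta$-record as $(y_1,y',\eta)$, where $y=(y_1,y')$ and $\eta=\Theta y+\gamma\xi$. Form the data point
\[
a=\tfrac14(y',\eta)\in\R^d,\qquad b=y_1.
\]
Call $\Theta$ {\em admissible} if $\norm{\Theta'}\le3$ and $\norm\vartheta\le\gamma/2$. Let $u=\eta-\Theta'y'=\vartheta y_1+\gamma\xi$. For admissible $\Theta$, the covariance of $(y',u)$ lies between $\gamma^2I$ and $I$. The map $(y',u)\mapsto(y',\eta)$ and its inverse have norm at most $4$. Hence $\kappa^{-1}I\preceq\Sigma\preceq I$, and Assumption~\ref{asp:data} holds.

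We have $\E[b\,|\,a]=\psi(\vartheta)^Tu$, where $\psi(\vartheta)=\vartheta/(\gamma^2+\norm\vartheta^2)$. So the last $p$ coordinates of $x^*$ equal $4\psi(\vartheta)$. Let $\widehat x_2$ be the last $p$ coordinates of the output. Keeping only the contribution of $\xi$ to the variance of $a^T(\widehat x-x^*)$,
\[
\norm{\widehat x-x^*}_\Sigma^2\ge\gamma^2\norm{\widehat x_2/4-\psi(\vartheta)}^2.
\]
On the ball of radius $\gamma/2$, the Jacobian of $\psi$ is symmetric with eigenvalues at least $0.48/\gamma^2$. Let $\widehat\vartheta$ minimize $\norm{\psi(\cdot)-\widehat x_2/4}$ on this ball. By the triangle inequality,
\[
\norm{\widehat\vartheta-\vartheta}^2\le18\gamma^2\min\{1,\norm{\widehat x-x^*}_\Sigma^2\}.
\]

Let $\tau_0^2=\gamma^2/(16p)$. Under $\mathcal P_{\tau_0}$, $\Theta$ is admissible except with probability $e^{-c_\delta d}$, by (d) and the standard bound on the norm of a Gaussian matrix~\cite{vershynin}. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $C\gamma^2e^{-c_\delta d/2}$ to the mean squared error. Since $R\ge c/d$ by~\eqref{eqn:classical},
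\begin{align}
\varepsilon^2:=\E_{\mathcal P_{\tau_0}}\norm{\widehat\vartheta-\vartheta}^2\le19\gamma^2R=304\,p\tau_0^2R. \label{eqn:eps}
\end{align}

\medskip
{\bf Step II: averaging independent runs.} Let
\[
N=\left\lfloor\frac d{\Gamma m}\right\rfloor\ge\frac d{2\Gamma m},\qquad
\phi=\min\left\{1,\frac1{kn\tau_0^2}\right\}=\min\left\{1,\frac{\kappa p}{16kn}\right\}\ge c_\delta\frac{\min\{\kappa,n\}}n.
\]
Let $\Theta\sim\mathcal P_\tau$ with $\tau^2=\phi\tau_0^2\le1/(kn)$, and take $N$ groups of $m$ agents. For group $l$, draw a shared random sign $s_l$ and a shared vector $U_l\sim N(0,(1-\phi)\tau_0^2I_p)$.

The agents of group $l$ replace each record $(y_1,y',\eta)$ by $(s_ly_1,\,y',\,\eta+s_ly_1U_l)$. This is a record for the matrix $[s_l\vartheta+U_l,\Theta']$, whose law is $\mathcal P_{\tau_0}$. The group runs the protocol of Step~I and obtains $\widehat\vartheta_l$. The server outputs
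\[
\widetilde\vartheta=\frac1N\sum_{l=1}^Ns_l(\widehat\vartheta_l-U_l).
\]

Given $\Theta$, the errors $s_l(\widehat\vartheta_l-U_l)-\vartheta$ are independent and identically distributed. Each has unconditional second moment $\varepsilon^2$. Let $h(\cdot,\Theta')$ be the bias of the estimator of Step~I, as a function of the first column. The conditional mean of each error is
\[
\overline h(\Theta)=\E_{s,U}\left[s\,h(s\vartheta+U,\Theta')\right].
\]
Expand $h(\cdot,\Theta')$ in the Hermite polynomials of $N(0,\tau_0^2I_p)$. Averaging over $U$ sends a normalized polynomial of degree $j$ to $\phi^{j/2}$ times the corresponding polynomial of $N(0,\tau^2I_p)$. Averaging over $s$ removes the even degrees, including degree zero. Thus $\E\norm{\overline h}^2\le\phi\varepsilon^2$, and
\begin{align}
\E\norm{\widetilde\vartheta-\vartheta}^2\le(\phi+1/N)\,\varepsilon^2. \label{eqn:average}
\end{align}

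\medskip
{\bf Step III: conclusion.} The combined protocol has $Nm\le d/\Gamma$ agents. By Lemma~\ref{lem:column}, the left side of~\eqref{eqn:average} is at least $c_\delta p\phi\tau_0^2$. Together with~\eqref{eqn:eps}, this gives
\[
R\ge c_\delta\frac\phi{\phi+1/N}\ge c_\delta\min\{1,N\phi\}\ge c_\delta\min\left\{1,\ \frac d{mn}\cdot\frac{\min\{\kappa,n\}}\Gamma\right\}.
\]
This proves Part (i). \qed

\subsubsection{Proof of Part (ii) of Theorem~\ref{thm:main}}

Here $W=I$. If $T=0$, then $mn\le Cd(1+4^{-w}\sqrt\kappa)$ and~\eqref{eqn:upper} is trivial. So let $T\ge1$. We first analyze the algorithm without the overflow rule. Let $z(t)=x(t)-x^*$, so that $\norm{z(0)}_\Sigma\le1$.

\medskip
{\bf Step I: the noise.} Let $e=y(t)-x^*$. Given the past, the second-moment matrix of $a(a^Ty(t)-b)$ is at most $(1+\norm e_\Sigma^2)\Sigma+2\Sigma ee^T\Sigma\preceq3(1+\norm e_\Sigma^2)\Sigma$. An agent's gradient therefore satisfies $\E\norm g^2\le4(1+\norm e_\Sigma^2)d/n$. Its decoding error has mean zero and covariance $\frac{\Delta^2}{12}I$, where $\Delta^2\le C4^{-w}(1+\norm g^2)/d$. Hence $\zeta(t)=\widehat g(t)-\Sigma e$ is a martingale difference sequence, and
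\begin{align}
\E\,\zeta(t)\zeta(t)^T\preceq\frac C{m_1n}\left(1+\E\norm{y(t)-x^*}_\Sigma^2\right)\left(\Sigma+4^{-w}I\right). \label{eqn:noise}
\end{align}

\medskip
{\bf Step II: one eigendirection.} Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$,
\[
z_\lambda(t+1)=a_1z_\lambda(t)-a_2z_\lambda(t-1)-\zeta_\lambda(t),\qquad a_1=(1+\beta)(1-\lambda),\quad a_2=\beta(1-\lambda).
\]
This recursion is stable, since $0\le a_2<1$, $a_1\ge0$ and $1+a_2-a_1=\lambda>0$. Let $u_0=1,u_1,\ldots$ be its impulse response. Then
\[
z_\lambda(t)=p_tz_\lambda(0)-\sum_{j<t}u_{t-1-j}\zeta_\lambda(j),\qquad p_t=1-\lambda\sum_{j<t}u_j.
\]
Nesterov's guarantee~\cite{nesterov}, applied to the cost $\lambda x^2/2$ from the starting point $1$, states that $\lambda p_t^2\le(1-\kappa^{-1/2})^t(\lambda+\kappa^{-1})$. Together with the variance formula for a second-order autoregression, this gives
\begin{align}
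p_t^2\le2e^{-t/\sqrt\kappa},\qquad
\lambda\sum_{j\ge0}u_j^2=\frac{1+a_2}{(1-a_2)(1+a_1+a_2)}\le\frac1{\max\{\lambda,\kappa^{-1/2}\}}. \label{eqn:scalar}
\end{align}

\medskip
{\bf Step III: stability.} We show by induction that $\E\norm{z(t)}_\Sigma^2\le3$. If this holds up to time $t$, then $\E\norm{y(j)-x^*}_\Sigma^2\le27$ for $j\le t$. By~\eqref{eqn:noise} and~\eqref{eqn:scalar},
\[
\E\norm{z(t+1)}_\Sigma^2\le2+\frac C{m_1n}\sum_\lambda\frac{\lambda+4^{-w}}{\max\{\lambda,\kappa^{-1/2}\}}\le2+\frac{Cd\,(1+4^{-w}\sqrt\kappa)}{m_1n}.
\]
This is at most $3$ when $C_0$ is large enough.

\medskip
{\bf Step IV: averaging.} In the output $\widehat x$, the coefficient of $\zeta_\lambda(j)$ is $-1/T$ times a sum of consecutive terms $u_i$. Such a sum is a difference of two values $p_t$ divided by $\lambda$, so its absolute value is at most $3/\lambda$. Therefore
\[
\E\norm{\widehat x-x^*}_\Sigma^2\le2e^{-T/\sqrt\kappa}+\frac C{Tm_1n}\sum_\lambda\frac{\lambda+4^{-w}}\lambda\le2e^{-T/\sqrt\kappa}+\frac{Cd}{mn}\left(1+\kappa4^{-w}\right).
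\]
Since $T/\sqrt\kappa\ge c\,mn/(d\max\{\sqrt\kappa,\kappa4^{-w}\})$ and $e^{-x}\le1/x$, this is bounded by~\eqref{eqn:upper}.

Finally, $\E\norm g^2\le Cd$ for every agent. So an overflow occurs with probability at most $Cmd\,4^{-d}$, which is at most $Cd/(mn)$ by Assumption~\ref{asp:size}. \qed

\subsubsection{Proof of Part (iii) of Theorem~\ref{thm:main}}

Suppose that $S=W^T\Sigma W$ satisfies $\kappa_j^{-1}I\preceq S\preceq I$ after $j$ pre-conditioning iterations. This holds for $j=0$ with $\kappa_0=\kappa$.

Without the overflow rule, each decoded vector is the sum of an $N(0,S)$ vector and an independent vector uniform in $[-\frac12,\frac12]^d$. Its covariance is $S+I/12$, and after whitening it is sub-Gaussian with an absolute constant. For large $C_0$, the covariance bound in~\cite[Theorem 4.6.1]{vershynin} gives, with probability at least $1-2e^{-d}$,
\[
\tfrac34(S+I/12)\preceq\widehat S\preceq\tfrac54(S+I/12).
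\]
Then $S\preceq\frac43\widehat S\preceq\frac53(1+\kappa_j/12)S$. So the hypothesis holds after the update with $\kappa_{j+1}=\frac53+\kappa_j/7$, and hence $\kappa_J\le3$.

Each agent overflows with probability at most $e^{-d}$. The first stage therefore fails with probability at most $3me^{-d}\le Cd/(mn)$, and it uses at most $m/2$ agents. When it succeeds, the gradient iterations are those of Part~(ii) for the data $(W^Ta,b)$, in the variable $W^{-1}x$ and with $\kappa=3$. The error is invariant under this change of variables, and~\eqref{eqn:upper} is at most $Cd/(mn)$. \qed

\subsubsection{Proof of Corollary~\ref{cor}}

The upper bounds follow from~\eqref{eqn:upper}. In (a) we have $\kappa4^{-w}\le\sqrt\kappa$. In (b) we have $\kappa4^{-w}\le1$, and $mn\ge d\sqrt\kappa\ln^2\kappa$ makes the exponential term $O(d/(mn))$.

For the lower bounds, apply Part~(i) with $\delta=\epsilon$, and note that $d/(d-n)\to1$. In (a), eventually $\Gamma\le\kappa^{1/2-\epsilon}$. If $mn<d\kappa^{1/2+\epsilon}$, then $mn<d\kappa/\Gamma$, and $m<d/\Gamma$ because $\kappa\le n$. So~\eqref{eqn:lower} gives $\cR\ge c_\epsilon$. In (b), eventually $\Gamma\le\kappa^{1-\epsilon}$, so $m\le d/\Gamma$. Then~\eqref{eqn:lower} gives $\frac{mn}d\cR\ge c_\epsilon\min\{mn/d,\kappa^\epsilon\}=c_\epsilon\kappa^\epsilon$. \qed

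\end{document}
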